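\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}

\begin{document}
\title[Separation with one hidden layer]{Geometric separation with one hidden ReLU layer is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any two disjoint open polyhedral sets can be separated by a ReLU network with two hidden layers. We prove that no algorithm decides whether one hidden layer, of unrestricted width and with real weights, is enough. This holds for bounded open polyhedral sets in $\R^3$, even if errors on a null set are allowed, and for closed polyhedral sets at positive distance in $\R^4$. When one hidden layer is enough, the required width has no computable bound. It is also undecidable whether a piecewise linear function on a compact polygonal subset of the plane extends to a network with one hidden layer, and whether a given network with two hidden layers on $\R^8$ has the same decision region as a network with one.
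\end{abstract}

\maketitle

\section{Introduction}

By the universal approximation theorem \cite{cybenko,leshno}, a neural network with one hidden layer can separate any two disjoint compact subsets of $\R^n$. Sung \cite{sung} recently took separation as the starting point and built Urysohn-type functions explicitly, using one hidden layer to separate a point from a closed set and two hidden layers to separate a compact set from a closed set. This raises two questions. Which pairs of sets really need the second layer? And when it is not needed, can a network with one hidden layer be constructed with control of its size? For a compact set and a disjoint closed set, one layer is always enough, by van Nuland's theorem \cite{nuland} that continuous functions vanishing at infinity can be approximated uniformly on $\R^n$. The difficulty begins when the sets touch or are both unbounded, as the two classes of a classifier usually do.

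Earlier work approaches these questions from three sides. First, for threshold units there is a classical theory of the polyhedral regions that one hidden layer can classify exactly. It provides necessary conditions and sufficient conditions \cite{zwietering,bkp}, as well as hardness results \cite{mayoraz}. Second, for the ReLU activation, Liu and Yang \cite{liuyang} characterized the pairs of sets that two hidden layers separate with a positive margin: the sets must have finite closed convex covers whose opposite members are at positive distance. They also gave a polyhedral pair in $\R^3$ for which one hidden layer fails, but no criterion for one layer. Third, several neighbouring ReLU problems are decidable. A piecewise linear function on all of $\R^n$ is a network with one hidden layer exactly when the jump of its gradient is constant along each hyperplane \cite{chua,fu}, and fitting finitely many data points at a prescribed width is $\exists\R$-complete \cite{bertschinger}. As for size, the best-known cost of giving up the second layer is a width exponential in the dimension, which is already needed for approximation \cite{eldan}.

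In this paper we show that for the ReLU activation neither question has an effective answer. It is undecidable whether two bounded open polyhedral sets in $\R^3$ can be separated with one hidden layer. The same is true of margin separation of closed polyhedral sets in $\R^4$, so the criterion of Liu and Yang has no checkable analogue for one layer. Moreover there are pairs in $\R^3$ which two hidden layers separate with $O(k)$ units, and which one hidden layer also separates, but only at a width that no computable function of $k$ bounds. These results come from a Tietze-type extension problem, which is trivial on the line and undecidable in the plane. A second construction shows that one cannot decide whether a given classifier with two hidden layers can be replaced exactly by a classifier with one.

The proof has an analytic part and a geometric part. We run a counter machine on the Fourier coefficients of periodic functions. This gives finitely many linear functional equations which have a nontrivial continuous solution exactly when the machine halts. Storing counters as prime exponents is due to Minsky \cite{minsky} (see also Conway \cite{conway}), and Grabowski \cite{grabowski} simulated machines on the Fourier side of a group ring. We then surround a region of the plane by a wall with three pinholes. After a projective change of variables, a network that vanishes on the wall is a sum of three ridge functions in this region, and making it vanish on suitable segments imposes the functional equations. Along the way we find that interpolation on polygonal sets by ridge functions with three fixed directions, a problem of the kind studied in \cite{braess,ismailov}, is undecidable too.

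The results concern classification without error, or with error of measure zero. They do not limit approximation to a fixed positive accuracy on a bounded set. We do not know whether separation is decidable in the plane.

\section{Preliminaries}

Let $\tau(x)=\max(0,x)$. Following \cite{sung}, we write $\N_2$ for the networks with one hidden layer,
$$g=a_0+a_1\tau(\ell_1)+\cdots+a_m\tau(\ell_m),$$
where the $a_i$ are real and the $\ell_i$ are real affine functions on $\R^n$. The number $m$ is the \emph{width}. Allowing $\ell_i\in\N_2$ gives the space $\N_3$ of networks with two hidden layers. The word \emph{network}, without qualification, means an element of $\N_2$. The restriction of a network to an affine subspace is a network of no greater width.

Since $2\tau(x)=x+|x|$, a network can be rewritten, with no more terms than its width, as
\begin{equation}\label{reduced}
g=\ell_0+\sum_{i\ge1} c_i|\ell_i|,
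\end{equation}
where $\ell_0$ is affine, $c_i\ne0$, and the sets $\{\ell_i=0\}$, $i\geq 1$, are distinct hyperplanes. We call these hyperplanes the \emph{folds} of $g$. Conversely, every function \eqref{reduced} is a network. It is \emph{homogeneous} if all of $\ell_0,\ell_1,\dots$ are linear.

\begin{Lemma}\label{basic}
Let $g\in\N_2$.
\begin{itemize}
\item[(a)] If $g$ vanishes on an open set, then no fold of $g$ meets that set.
\item[(b)] For each point $z$ there is a linear form $\mu$ such that $g(z+w)-g(z-w)=\mu(w)$ for all small $w$.
\item[(c)] If $g(0)=0$, then $g$ agrees near $0$ with a homogeneous network.
\item[(d)] Deleting all constant terms from $g$ gives a homogeneous network $g_\infty$ of no greater width, and $g(Rv+w)/R\to g_\infty(v)$ as $R\to\infty$, for all $v,w$.
\end{itemize}
\end{Lemma}
\begin{proof}
At a point lying on exactly one fold, $g$ is not differentiable. Such points are dense in each fold, which gives (a). Near $z$, a term $|\ell_i|$ is affine if $\ell_i(z)\ne0$, and it is even and positively homogeneous about $z$ if $\ell_i(z)=0$. This gives (b) and (c). Part (d) holds term by term.
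\end{proof}

A \emph{polyhedral set} is a finite Boolean combination of half-spaces with rational coefficients. A \emph{PL function} is a continuous piecewise affine function with finitely many pieces. When a PL function is the input of a decision problem, its data are rational.

The next elementary lemma shows that two hidden layers always separate disjoint open polyhedral sets $A$ and $B$: take $H_A-H_B$.

\begin{Lemma}\label{two}
From an open polyhedral set $P$ one can compute $H_P\in\N_3$, with rational parameters, which is positive on $P$ and zero elsewhere. If $P$ is a union of $N$ open convex polyhedra, each with a bounded number of facets, then $H_P$ has $O(N)$ units.
\end{Lemma}
\begin{proof}
Suppose $P=\{\ell_1>0,\dots,\ell_m>0\}$. The network $h_i=\ell_i-\sum_j\tau(\ell_i-\ell_j)$ is at most $\min_j\ell_j$, with equality where $\ell_i$ attains the minimum. So $\sum_i\tau(h_i)$ works. In general the complement of $P$ is a finite union of closed convex polyhedra, so $P$ is a finite union of open convex ones. Add the corresponding functions.
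\end{proof}

A \emph{two-counter machine} $\M$ has states $0,1,\dots,k$ and two counters holding nonnegative integers. We name the counters $2$ and $3$. Each state $i\ge1$ carries one instruction of one of the following forms, where $p\in\{2,3\}$:
\begin{itemize}
\item add one to counter $p$ and go to state $j$;
\item if counter $p$ is zero, go to state $j$; otherwise subtract one from it and go to state $j'$.
\end{itemize}
The machine starts in state $1$ with both counters zero, and it halts on reaching state $0$. By Minsky's theorem \cite{minsky}, no algorithm decides whether a given two-counter machine halts. Throughout, $k$ is the number of instructions of $\M$, and $T$ is its number of steps if it halts.

\section{Simulation lemmas}

A \emph{linear system} consists of finitely many unknown continuous functions $\phi_i$ on $[0,1]$ and finitely many equations
$$\sum_l c_l\,\phi_{i_l}(\alpha_l(s))=0\qquad(0\le s\le1).$$
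Here the $c_l$ are integers, and the $\alpha_l:[0,1]\to[0,1]$ are rational affine maps, possibly constant.

A simple example shows how such a system can detect an infinite computation. The equation $f(x)=\cos2\pi x+f(5x)$ has no continuous $1$-periodic solution, because it forces the Fourier coefficients of $f$ at $1,5,25,\dots$ all to equal $1/2$. In the first lemma a machine steers the frequencies. Put $J=[\frac1{90},\frac2{90}]$.

\begin{Lemma}\label{fourier}
From $\M$ one can compute a linear system, with $O(k)$ terms in total and bounded coefficients, having two distinguished unknowns $\theta$ and $f_0$ with the following properties.
\begin{itemize}
\item[(i)] If $\M$ halts, then every PL function on $J$ equals $\theta|_J$ for some PL solution.
\item[(ii)] If some solution has $\theta\not\equiv0$, then $\M$ halts. If this solution is PL, then $f_0$ has at least $5^T$ breakpoints in $(0,1)$.
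\end{itemize}
\end{Lemma}
\begin{proof}
For $p\in\{2,3,5\}$ define operators on $1$-periodic functions by
$$S_pf(x)=f(px),\qquad S_p^*f(x)=\frac1p\sum_{l=0}^{p-1}f\Big(\frac{x+l}p\Big),$$
$$N_pf(x)=f(x)-\frac1p\sum_{l=0}^{p-1}f\Big(x+\frac lp\Big).$$
They are bounded on $L^2(\R/\mathbb Z)$. On the characters $e_\nu(x)=\exp(2\pi\sqrt{-1}\,\nu x)$ they act by
\begin{equation}\label{action}
S_pe_\nu=e_{p\nu},\qquad
S_p^*e_\nu=\begin{cases}e_{\nu/p},&p\mid\nu,\\0,&p\nmid\nu,\end{cases}\qquad
N_pe_\nu=\begin{cases}0,&p\mid\nu,\\e_\nu,&p\nmid\nu.\end{cases}
\end{equation}
If state $i$ carries an instruction of the first form, put $M_{ji}=S_p$. If it carries one of the second form, put $M_{ji}=N_p$ and $M_{j'i}=S_p^*$, adding the two operators when $j=j'$. All other $M_{ji}$ are zero. The unknowns are periodic functions $\phi,\theta,f_0,\dots,f_k$, and the equations are
\begin{equation}\label{system}
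\theta=N_2N_3N_5\phi,\qquad f_j=\delta_{j1}\theta+\sum_{i=1}^kS_5M_{ji}f_i\quad(0\le j\le k),
\end{equation}
where $\delta_{j1}$ is the Kronecker symbol.

To write \eqref{system} as a linear system, regard each unknown as a function on $[0,1]$ with equal values at $0$ and $1$. Every argument that occurs belongs to a fixed finite list of rational affine functions of $x$. Cut $[0,1]$ at the points where one of them is an integer. On each piece, reduce the arguments modulo $1$, parametrize the piece by $s\in[0,1]$, and clear denominators. This gives $O(k)$ terms with bounded coefficients.

Regard a pair $(i,\nu)$, with $\nu\in\mathbb Z\setminus\{0\}$, as a configuration of $\M$ in state $i$. The exponents of $2$ and $3$ in $\nu$ are the counters, and the exponent of $5$ is a clock. Write $(i,\nu')\to(j,\nu)$ if one step of $\M$, together with one tick of the clock, leads from $(i,\nu')$ to $(j,\nu)$. The signed factor of $\nu'$ prime to $30$ is left unchanged. By \eqref{action}, $\hat\theta(\nu)=0$ unless $\nu$ is prime to $30$, and at nonzero frequencies the equations for the $f_j$ read
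\begin{equation}\label{recursion}
\hat f_j(\nu)=\delta_{j1}\hat\theta(\nu)+\sum_{(i,\nu')\to(j,\nu)}\hat f_i(\nu').
\end{equation}
Let $(i_t,\nu_t)$, $t=0,1,\dots$, be the run starting at $(1,1)$. For $m$ prime to $30$, the run starting at $(1,m)$ is $(i_t,m\nu_t)$, and the integer $m\nu_t$ determines both $m$ and $t$. Induction on the exponent of $5$ in $\nu$ now shows that \eqref{recursion} has exactly one solution, namely
\begin{equation}\label{coeff}
\hat f_j(\nu)=\begin{cases}\hat\theta(m)&\text{if }(j,\nu)=(i_t,m\nu_t)\text{ with }\gcd(m,30)=1,\\
0&\text{for all other $j$ and $\nu\ne0$.}\end{cases}
\end{equation}

Suppose that a solution has $\theta\not\equiv0$, and choose $m$ with $\hat\theta(m)\ne0$. If the run were infinite, one of the finitely many $f_j$ would have infinitely many Fourier coefficients equal to $\hat\theta(m)$. This contradicts the Riemann--Lebesgue lemma, so $\M$ halts. By \eqref{coeff}, $f_0(x)=\theta(\nu_Tx)+\text{const}$. The function $\theta$ has mean zero, so it is not constant. If it is PL, it has at least two breakpoints per period, and then $f_0$ has at least $2\nu_T-1\ge5^T$ breakpoints in $(0,1)$. This proves (ii).

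Suppose that $\M$ halts. For any periodic PL function $\phi$, put $\theta=N_2N_3N_5\phi$ and
$$f_j(x)=\sum_{0\le t\le T,\ i_t=j}\theta(\nu_tx).$$
These functions are PL, have mean zero and satisfy \eqref{coeff}, so they solve \eqref{system}. The function $\theta$ is a linear combination of the translates $\phi(x+l/30)$, $0\le l<30$, in which $l=0$ has coefficient $\frac12\cdot\frac23\cdot\frac45=\frac4{15}$. If $\phi$ is supported in $[0,\frac1{30}]$ modulo $1$, then $\theta=\frac4{15}\phi$ on $J$. This proves (i).
\end{proof}

Next we place all the unknowns side by side on the real line, so that the whole system becomes Cauchy's equation $F(u)+F(v)=F(u+v)$ on a subset of the plane. By a \emph{ridge sum} we mean a function
$$Q(u,v)=F_1(u)+F_2(v)+F_3(u+v)$$
with continuous $F_1,F_2,F_3$. We call it PL if the $F_i$ are PL.

\begin{Lemma}\label{cauchy}
From $\M$ one can compute a positive integer $L$ and disjoint compact polyhedral sets $X,Y\subset[-L,L]^2$ with the following properties. The set $X$ consists of a triangle and $O(k)$ segments, and $Y$ is a nondegenerate rectangle with centre $(u_*,v_*)$.
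\begin{itemize}
\item[(i)] If $\M$ halts, then some PL ridge sum vanishes on $X$ and equals $u-u_*$ on $Y$.
\item[(ii)] If a ridge sum vanishes on $X$ but not identically on $Y$, then $\M$ halts. If the ridge sum is PL, then $F_1$ has at least $5^T$ breakpoints.
\end{itemize}
\end{Lemma}
\begin{proof}
We first simplify the system of Lemma \ref{fourier}. Write each equation as an equality of two nonempty sums with all coefficients equal to one. This is done by moving and repeating terms, and by adding one term to both sides if necessary. Introduce a new unknown for each term and each partial sum. Every equation is now either a \emph{copy}
$$\phi_i(\alpha(s))=\phi_j(s)\qquad(i\ne j)$$
or an \emph{addition} $\phi_i+\phi_j=\phi_l$. By making further copies, arrange that the additions involve pairwise disjoint triples of distinct unknowns. Each solution of the old system extends uniquely to the new one, and PL solutions stay PL. There are $O(k)$ unknowns and equations.

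Label the unknowns by distinct numbers $w$ from the sequence $1,2,3,4,8,12,16,\dots$ of numbers $4^m$, $2\cdot4^m$, $3\cdot4^m$, with $m=O(k)$, so that each addition reads $\phi_w+\phi_{2w}=\phi_{3w}$. The intervals $[4w,5w]$ are pairwise disjoint. Let $L$ be ten times the largest label, and let $X$ be the union of the following sets:
\begin{itemize}
\item the segments $[-L,L]\times\{0\}$ and $\{0\}\times[-L,L]$;
\item the triangle $\{u\le0,\ v\le0,\ u+v\ge-L\}$;
\item for each addition, the segment $\{(w(4+s),\,2w(4+s)):0\le s\le1\}$;
\item for each copy $\phi_w(\alpha(s))=\phi_{w'}(s)$, the segment $\{(a(s),\,b(s)-a(s)):0\le s\le1\}$, where $a(s)$ is the larger and $b(s)$ the smaller of $w(4+\alpha(s))$ and $w'(4+s)$.
\end{itemize}
In the last item the order of the two numbers does not depend on $s$, since $w\ne w'$. If $w_0$ is the label of $\theta$, put
$$Y=\{w_0(4+s):s\in J\}\times[-L,-L+1].$$
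On $Y$ we have $u>0$ and $v,u+v\in[-L,0)$. The segments of the last two items have $u+v>0$, so $X\cap Y=\emptyset$.

Let $Q$ be a ridge sum vanishing on $X$, and put $F=F_1-F_1(0)$. Whenever $|v|,|u+v|\le L$, and in particular on $X\cup Y$,
\begin{equation}\label{difference}
\begin{aligned}
Q(u,v)&=Q(u,v)-Q(0,v)-Q(u+v,0)+Q(v,0)\\
&=F(u)+F(v)-F(u+v).
\end{aligned}
\end{equation}
Since $Q$ vanishes on the triangle, $F$ is additive on $[-L,0]$, and hence linear there by continuity. Subtracting a linear function from $F$ does not change \eqref{difference}, so we may assume that $F=0$ on $[-L,0]$. Define
\begin{equation}\label{slots}
\phi_w(s)=F(w(4+s))\qquad(0\le s\le1).
\end{equation}
On the segment of an addition, $Q=\phi_w+\phi_{2w}-\phi_{3w}$. On the segment of a copy, $v\in[-L,0]$, so $Q=F(a(s))-F(b(s))$. Thus the $\phi_w$ solve the system. On $Y$ we have $Q=F(u)=\theta(s)$, where $u=w_0(4+s)$. So (ii) follows from Lemma \ref{fourier}(ii).

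For (i), take a PL solution with $\theta(s)=w_0(4+s)-u_*$ on $J$. Choose a PL function $F$ which vanishes on $(-\infty,0]$ and satisfies \eqref{slots}. The same computations show that $F(u)+F(v)-F(u+v)$ is as required.
\end{proof}

A network may use any number of directions, whereas a ridge sum has only three. We restrict the directions by the wall
$$W=\{(x,y):\ |x|\le5,\ \ |x-i|\ge3|y|\ \text{ for }i=-1,0,1\}.$$
It consists of two rhombi and two triangles in a row, which touch at the \emph{pinholes} $(-1,0)$, $(0,0)$ and $(1,0)$. On the half-plane $y>0$ define the projective map $\rho(x,y)=(u,v)$ by
\begin{equation}\label{proj}
u=2L\Big(\frac{x+1}y-\frac32\Big),\qquad v=2L\Big(\frac{x-1}y+\frac32\Big),\qquad\text{so that}\quad u+v=4L\,\frac xy.
\end{equation}
It is a homeomorphism onto the half-plane $u-v>-6L$, and both $\rho$ and $\rho^{-1}$ send segments to segments. Let $\Omega=\rho^{-1}([-L,L]^2)$. On this convex quadrilateral,
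\begin{equation}\label{omega}
\tfrac12\le y\le1,\qquad |x|\le \tfrac12 y,\qquad |x\pm1|\le2y.
\end{equation}
In particular $\Omega\cap W=\emptyset$.

\begin{Lemma}\label{pinhole}
If $q\in\N_2$ vanishes on $W$, then $q=y\cdot(Q\circ\rho)$ on $\Omega$ for a PL ridge sum $Q$ in which the number of breakpoints of $F_1$ is at most the width of $q$. Conversely, every PL ridge sum arises in this way from a network vanishing on $W$, and this network can be taken in the form $\sum_lc_l|\ell_l|$, with no affine part.
\end{Lemma}
\begin{proof}
Suppose that a fold of $q$ contains a point $(x_0,y_0)\in\Omega$. By Lemma \ref{basic}(a), it avoids the interior of $W$. We claim that it meets the segment $(-5,5)\times\{0\}$. If not, it is a nonvertical line lying above that segment, and its height at one of $x=\pm\frac92$ lies in $(0,y_0]$. This point is interior to $W$, because $\frac72>3y_0$. The claim follows. All points of the segment other than the pinholes are interior to $W$, so the fold passes through a pinhole $(i,0)$ and has an equation $x-i-\gamma y=0$. On $\Omega$,
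$$|x-i-\gamma y|=y\,\Big|\frac{x-i}y-\gamma\Big|.$$
By \eqref{proj}, the last factor is a PL function, with one breakpoint, of $u$, $u+v$ or $v$, according as $i=-1$, $0$ or $1$. The remaining terms of $q$ add up to an affine function on $\Omega$. Divided by $y$, it becomes an affine function of $(u,v)$, which we absorb into $F_1$ and $F_2$.

Conversely, for a PL ridge sum $Q$ we have $Q\circ\rho=\sum_{i=-1}^1G_i((x-i)/y)$ with PL functions $G_i$. By \eqref{omega}, only their values on $[-2,2]$ matter on $\Omega$. So we may modify them to vanish outside $(-3,3)$. A compactly supported PL function has the form $G_i(s)=\sum_lc_{il}|s-s_{il}|$, where $2c_{il}$ is the jump of its slope at $s_{il}$. Put
$$q(x,y)=\sum_{i,l}c_{il}\,|x-i-s_{il}y|.$$
For $y\ne0$ this equals $|y|\sum_iG_i((x-i)/y)$, and for $y=0$ it vanishes by continuity. Hence $q$ vanishes on $W$ and has the required values on $\Omega$.
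\end{proof}

We now combine the three lemmas.

\begin{Lemma}\label{core}
From $\M$ one can compute a compact polyhedral set $Z\subset\R^2$ with nonempty interior, a closed square $U=\{\xi:\|\xi-z\|_\infty\le4\eta\}$ disjoint from $Z$, with $\eta>0$, and an affine function $\lambda$ with $\lambda(z)=0$ and $\partial\lambda/\partial x=1$, such that the following hold.
\begin{itemize}
\item[(i)] If $\M$ halts, then some network $q=\sum_lc_l|\ell_l|$ vanishes on $Z$ and equals $\lambda$ on $U$.
\item[(ii)] If a network vanishes on $Z$ but not identically on $U$, then $\M$ halts, and the network has width at least $5^T$.
\end{itemize}
The set $Z$ is a union of $O(k)$ segments, triangles and rhombi, and all the data are rational numbers with $O(k)$ bits.
\end{Lemma}
\begin{proof}
Put $Z=W\cup\rho^{-1}(X)$, $z=\rho^{-1}(u_*,v_*)$ and
$$\lambda=\frac{y(u-u_*)}{2L}=x+1-\Big(\frac32+\frac{u_*}{2L}\Big)y.$$
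The sides of $Y$ have length at least $\frac1{90}$, and the derivative of $\rho$ is $O(L)$ near $\Omega$. So $U\subset\rho^{-1}(Y)$ if $\eta$ is a small fixed rational multiple of $1/L$. Now apply Lemmas \ref{cauchy} and \ref{pinhole}, dividing by $2L$ for (i). The bound on the number of bits follows from $L=2^{O(k)}$.
\end{proof}

\section{Main Theorem}

Each problem below has the answer ``yes'' if $\N_2$ is replaced by $\N_3$ in the smallest dimension stated. For (a), every PL function on the plane belongs to $\N_3$ \cite{arora}. For (b), use Lemma \ref{two}. For (c), use the criterion of \cite{liuyang} quoted in the introduction, since disjoint closed polyhedral sets are at positive distance.

\begin{Theorem}\label{main}
Each of the following problems is undecidable, for every fixed $n$ in the stated range.
\begin{itemize}
\item[(a)] $(n\ge2)$ Given a PL function on a compact polyhedral set $K\subset\R^n$, is it the restriction of some $g\in\N_2$?
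\item[(b)] $(n\ge3)$ Given disjoint bounded open polyhedral sets $A,B\subset\R^n$, is there $g\in\N_2$ with $g>0$ on $A$ and $g<0$ on $B$?
\item[(c)] $(n\ge4)$ Given disjoint closed polyhedral sets $A,B\subset\R^n$, is there $g\in\N_2$ with $g\ge1$ on $A$ and $g\le-1$ on $B$?
\end{itemize}
Problems {\rm(b)} and {\rm(c)} remain undecidable if one requires only $g>0$ on $A$ and $g\le0$ on $B$. In {\rm(b)} it is even enough to require the inequalities almost everywhere.
\end{Theorem}
\begin{proof}
From $\M$ we compute an instance which is solvable if $\M$ halts. We then show that any solution, even in the weakest sense stated, forces $\M$ to halt and has width at least $5^T$. It suffices to treat the smallest $n$. For larger $n$ take the product with a cube and restrict to a slice, using Fubini's theorem for the almost everywhere version. Let $Z,U,z,\eta,\lambda$ be as in Lemma \ref{core}. When $\M$ halts, let $q$ be the network given there.

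\medskip
\noindent(a) Take $K=Z\cup U$ and the function equal to $0$ on $Z$ and to $\lambda$ on $U$. Both implications are contained in Lemma \ref{core}.

\medskip
\noindent(b) Write points of $\R^3$ as $(\xi,t)$ with $\xi=(x,y)$. Let $d(\xi)$ be the distance from $\xi$ to $Z$ in the maximum norm, and let $C$ be the open cube with centre $(z,0)$ and side $2\eta$. Put
\begin{align*}
A&=\{d(\xi)<t<\eta\}\ \cup\ (C\cap\{\lambda(\xi)>0\}),\\
B&=\{d(\xi)<-t<\eta\}\ \cup\ (C\cap\{\lambda(\xi)<0\}).
\end{align*}
These are bounded open polyhedral sets. They are disjoint, because $d(\xi)<\eta$ implies $\|\xi-z\|_\infty>3\eta$.

Suppose that $\M$ halts. With $z=(z_1,z_2)$, let $\ell_1,\dots,\ell_4$ be the functions $\pm(x-z_1)-2\eta$ and $\pm(y-z_2)-2\eta$. Define
$$h(\xi,t)=\sum_{i=1}^4\big(\tau(\ell_i(\xi)+t)-\tau(\ell_i(\xi))\big).$$
On $C$ every $\ell_i$ is less than $-\eta$, so $h=0$ there. Each summand is zero or has the sign of $t$. If $d(\xi)<|t|<\eta$, then some $\ell_i(\xi)$ exceeds $\eta$, and the corresponding summand equals $t$. Let $\kappa>0$ be a Lipschitz constant of $q$ for the maximum norm. At such a point,
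$$|q(\xi)|\le\kappa\, d(\xi)<\kappa|t|\le\kappa|h(\xi,t)|.$$
Hence $g=q+\kappa h$ has the sign of $t$ there, while $g=\lambda$ on $C$. So $g>0$ on $A$ and $g<0$ on $B$.

Conversely, suppose that $g>0$ almost everywhere on $A$ and $g\le0$ almost everywhere on $B$. By continuity $g$ vanishes on $\overline A\cap\overline B$, which contains $Z\times\{0\}$. By Lemma \ref{basic}(b), there is a linear form $\mu$ such that
$$\mu(w,t)=g(z+w,t)-g(z-w,-t)$$
for small $(w,t)$. It is positive at almost every small point of the open half-space $\{\lambda(z+w)>0\}$. Being linear, it is positive on the whole half-space, and in particular $\mu(1,0,0)>0$. So the planar network $g(\cdot,0)$ does not vanish identically on $U$, and Lemma \ref{core}(ii) applies.

\medskip
\noindent(c) In $\R^3$ put
$$\hat Z=\{(r\xi,r):\xi\in Z,\ r\in\R\},\qquad \hat z=(z,1),\qquad e=(\eta,0,0).$$
In $\R^4=\R^3\times\R$ put $v_R^\pm=(R\hat z\pm e,\,0)$ and
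\begin{align*}
A&=(\hat Z\times\{1\})\ \cup\ \{v_R^+,-v_R^+:R\ge1\},\\
B&=(\hat Z\times\{-1\})\ \cup\ \{v_R^-,-v_R^-:R\ge1\}.
\end{align*}
These are disjoint closed polyhedral sets.

Suppose that $\M$ halts. Replace each term $|a\cdot\xi+b|$ of $q$ by $|a\cdot\xi+br|$. This gives an even homogeneous network $\hat q$ on $\R^3$ with $\hat q(r\xi,r)=|r|q(\xi)$. It vanishes on $\hat Z$, and for $R\ge1$,
$$\hat q(R\hat z\pm e)=R\,\lambda\big(z\pm(\eta/R,0)\big)=\pm\eta.$$
So $g(v,t)=t+\hat q(v)/\eta$ equals $1$ on $A$ and $-1$ on $B$.

Conversely, suppose that $g>0$ on $A$ and $g\le0$ on $B$, and put $G(v)=g_\infty(v,0)$. For $v\in\hat Z$ we have $g(Rv,1)>0\ge g(Rv,-1)$ for all $R$, so $G(v)=0$ by Lemma \ref{basic}(d). The function $G(v)-G(-v)$ is linear and vanishes on $\hat Z$, which has nonempty interior. Hence $G$ is even. For a function $f$ on $\R^4$ let
$$\Delta_Rf=f(v_R^+)+f(-v_R^+)-f(v_R^-)-f(-v_R^-).$$
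Then $\Delta_Rg>0$ for $R\ge1$. The operator $\Delta_R$ annihilates affine functions. For a linear form $\ell$ and a constant $\beta$,
$$\Delta_R|\ell+\beta|=2\max(|\ell(v_R^+)|,|\beta|)-2\max(|\ell(v_R^-)|,|\beta|).$$
If $\ell(\hat z,0)=0$, both this and $\Delta_R|\ell|$ vanish. Otherwise the two agree for large $R$. Thus for large $R$,
$$0<\Delta_Rg=\Delta_Rg_\infty=2G(R\hat z+e)-2G(R\hat z-e).$$
The planar network $G(\cdot,1)$ therefore vanishes on $Z$ and is nonzero at one of the points $z\pm(\eta/R,0)\in U$. Again Lemma \ref{core}(ii) applies.
\end{proof}

For a fixed width, each of these problems is a first-order sentence over the real field, and so is decidable \cite{tarski}. Searching through the widths shows that all three are equivalent to the halting problem. What is missing is a point at which the search may stop. Let $T(k)$ be the longest running time of a halting two-counter machine with $k$ instructions. By Minsky's theorem, $T(k)$ has no computable upper bound.

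\begin{Corollary}\label{width}
For every $k$ there are disjoint bounded open polyhedral sets $A,B\subset\R^3$, described by $O(k^2)$ bits, with the following properties.
\begin{itemize}
\item[(i)] They are separated by an element of $\N_3$ with $O(k)$ units.
\item[(ii)] They are separated by an element of $\N_2$.
\item[(iii)] Every element of $\N_2$ that separates them, even almost everywhere, has width at least $5^{T(k)}$.
\end{itemize}
\end{Corollary}
\begin{proof}
Apply the construction in (b) to a machine attaining $T(k)$. Parts (ii) and (iii) were proved there. By Lemma \ref{core}, $A$ and $B$ are unions of $O(k)$ open convex polytopes, each with a bounded number of facets and with coefficients of $O(k)$ bits. So (i) follows from Lemma \ref{two}.
\end{proof}

On a bounded set, every PL activation that is not affine gives the same space $\N_2$, as one sees by rescaling near a breakpoint and on a piece of nonzero slope. Hence parts (a) and (b) of Theorem \ref{main} also hold for the leaky ReLU, the hard sigmoid and all other such activations.

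\section{Proof for exact decision regions}

In Theorem \ref{main} the network is unconstrained outside $A\cup B$. We now prescribe the label of every point, at the cost of a higher dimension.

\begin{Theorem}\label{region}
Fix $n\ge8$. Given $H\in\N_3$ on $\R^n$ with rational parameters, it is undecidable whether there is $g\in\N_2$ with $\{g>0\}=\{H>0\}$. The same holds if the equality is required only on $[-1,1]^n$.
\end{Theorem}
\begin{proof}
It suffices to treat $n=8$, since we may add variables on which $H$ does not depend. We compute from $\M$ an open polyhedral cone $P\subset\R^8$, and take $H=H_P$ from Lemma \ref{two}.

\medskip
\noindent\emph{Step 1. The machine as a planar map.}
We use a standard simulation by a piecewise affine map, in the manner of \cite{koiran}. Represent state $i$ with counter values $m,m'$ by the point $(2i+2^{-m},2^{-m'})$ of the square $[2i,2i+1]\times[0,1]$. Adding one to a counter halves the corresponding local coordinate. Subtracting one doubles it, on the half of the square where it is at most $\frac12$. The zero branch of a test applies on the side where it equals $1$. In each case we then translate to the square of the next state. Finally, send the whole square of state $0$ to $a_*=(-1,0)$.

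This defines a partial map of the plane by affine maps on disjoint rational rectangles and segments. It is undefined at $a_*$. Let $\Gamma$ be the set of points whose orbit reaches $a_*$, including $a_*$ itself. Then $\M$ halts if and only if $a_0=(3,1)$ belongs to $\Gamma$. Let $R_2,\dots,R_N\subset\R^2\times\R^2$ be the graphs of the affine pieces, and put
$$R_0=\{(a_*,a_0)\},\qquad R_1=\{(a,a):a\in[-1,2k+1]\times[0,1]\}.$$
Every $R_j$ is a convex polytope, and
\begin{equation}\label{invariant}
\mathbf 1_\Gamma(a)=\mathbf 1_\Gamma(b)\qquad\text{for }(a,b)\in R_j,\ j\ge1.
\end{equation}

\medskip
\noindent\emph{Step 2. The region.}
Write points of $\R^8$ as $(\zeta,r,t)$, where $\zeta=(p,y,x,x')\in\R\times\R\times\R^2\times\R^2$. For $(a,b)\in R_j$ put
$$\lambda_{jab}(\zeta)=p+jy+a\cdot x+b\cdot x'.$$
Let $\mathcal G_j$ be the finite set of forms $\lambda_{jab}\pm r$ with $(a,b)$ a vertex of $R_j$. Define
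$$\omega_j(\zeta,r)=\sum_{\ell\in\mathcal G_j}|\ell|-\Big|\sum_{\ell\in\mathcal G_j}\ell\Big|,\qquad\omega=\sum_{j\ge1}\omega_j.$$
The network $\omega_j$ is nonnegative. It vanishes exactly where the forms in $\mathcal G_j$ are all $\ge0$ or all $\le0$. Put
$$\psi(\lambda,r)=|\lambda+r|+|\lambda-r|-2|\lambda|.$$
Then $\omega_0=\psi(\lambda_{0a_*a_0},r)$, and by convexity
\begin{equation}\label{wedge}
\omega_j(\zeta,r)=0\quad\Longrightarrow\quad\psi(\lambda_{jab}(\zeta),r)=0\ \text{ for all }(a,b)\in R_j.
\end{equation}
In $\R^6$ let $E=\{y=0,\ x'=0\}$ and $E'=\{y=0,\ x=0\}$. In $\R^8$ let
\begin{align*}
\Sigma&=\{t=0\}\cup\{\zeta\in E\cup E'\}\cup\{t=r\},\\
V&=\{\omega=0\}\cap\big(\{t=0\}\cup\{\zeta\in E\cup E'\}\cup\{t=r,\ \omega_0=0\}\big).
\end{align*}
The set $V$ is a closed polyhedral cone with empty interior. We take $P=\R^8\setminus V$.

\medskip
\noindent\emph{Step 3. If $\M$ halts, then $P=\{g>0\}$ for a network $g$.}
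We first construct a homogeneous network $\chi\ge0$ with zero set $\Sigma$. The set $\Sigma$ is a union of four linear subspaces. Let $\mathcal B_1,\dots,\mathcal B_4$ be finite sets of linear forms defining them, and expand
$$\Pi(v)=\prod_{i=1}^4\ \sum_{\ell\in\mathcal B_i}\big(1-\cos\ell(v)\big)=\sum_lc_l\cos\ell_l(v),$$
with linear forms $\ell_l$. Since $\sum_lc_l=\Pi(0)=0$ and $\int_0^\infty(1-\cos\beta s)s^{-2}\,ds=\frac\pi2|\beta|$, the function
$$\chi(v)=\int_0^\infty\Pi(sv)\,\frac{ds}{s^2}=-\frac\pi2\sum_lc_l|\ell_l(v)|$$
is a homogeneous network. The integrand is nonnegative. It vanishes identically if $v\in\Sigma$, and otherwise it is positive for small $s>0$. So $\chi$ is as required.

Let $a_0,a_1,\dots,a_m=a_*$ be the orbit of $a_0$, and put $a_{m+1}=a_0$. Then $(a_i,a_{i+1})\in R_{j_i}$, where $j_m=0$ and $j_i\ge2$ for $i<m$. Define
$$q=\sum_{i=0}^m\Big(\psi(\lambda_{j_ia_ia_{i+1}}(\zeta),t)-\psi(\lambda_{1a_ia_i}(\zeta),t)\Big).$$
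This network vanishes for $t=0$. It vanishes term by term for $\zeta\in E$, and it telescopes to zero for $\zeta\in E'$. Where $t=r$ and $\omega=0$, it equals $\omega_0$, by \eqref{wedge}. So on the set $\{\omega+\chi=0\}$ we have $q\ge0$, with equality exactly on $V$.

Divide $\R^8$ into finitely many convex polyhedral cones on which $q$ and $\omega+\chi$ are linear. By the last paragraph, there is $\kappa$ such that $q+\kappa(\omega+\chi)\ge0$ at the finitely many generators of these cones, and hence everywhere. Then $g=q+(\kappa+1)(\omega+\chi)$ satisfies $g\ge\omega+\chi$, and its zero set is $V$. Thus $\{g>0\}=P$.

\medskip
\noindent\emph{Step 4. A network defining $P$ has only prescribed folds.}
Suppose now that $\{g>0\}$ agrees with $P$ near the origin, for some $g\in\N_2$. Since $P$ is dense, $g$ vanishes on $V$ near the origin. Since $P$ is a cone, Lemma \ref{basic}(c) allows us to assume that $g$ is homogeneous, positive on $P$ and zero on $V$.

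Let $e_p\in\R^7$ be the point $(\zeta,r)$ with $p=1$ and all other coordinates zero. All the $\omega_j$ vanish near $e_p$. So the restriction of $g$ to $E\times\R^2$ vanishes for $(\zeta,r)$ near $e_p$ and for every $t$. By Lemma \ref{basic}(a), the folds of this restriction are parallel to the $t$-axis. Its linear part is independent of $t$ as well, since $g(e_p,t)=0$ for all $t$. So the restriction does not depend on $t$. The same holds for $E'$. Hence the homogeneous network
$$h(\zeta,r)=g(\zeta,r,r)-g(\zeta,r,0)$$
on $\R^7$ vanishes on $(E\cup E')\times\R$. By the definition of $V$, it also vanishes where $\omega=\omega_0=0$.

Let $O_j\subset\R^7$ be the open convex cone where all forms in $\mathcal G_j$ are positive, and put $O=\bigcap_{j\ge0}(O_j\cup-O_j)$. Let $\ker\ell$ be a fold of $h$. Since $h=0$ on $O$, the fold misses $O$. In the $(p,y)$-plane, $O$ contains everything except the lines $p+jy=0$, $0\le j\le N$. So after rescaling, $\ell$ restricts on this plane to $p+jy$ for some $j$.

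Let $o_j$ be the point $(p,y)=(-j,1)$ of this plane. The form $\ell$ and all forms in $\mathcal G_j$ vanish at $o_j$, while $o_j\in O_{j'}\cup-O_{j'}$ for every $j'\ne j$. If $\ell$ vanished at some $v\in O_j$, then $v+Ro_j$ would lie in $O\cap\ker\ell$ for large $R$, which is impossible. As $e_p\in O_j$ and $\ell(e_p)=1$, it follows that $\ell>0$ on $O_j$. By Farkas' lemma, $\ell$ is a nonnegative combination of $\mathcal G_j$. Comparing coefficients of $p$ shows that the combination is convex. Therefore
\begin{equation}\label{expansion}
h=\ell_0+\sum_{j,a,b,s}c_{jabs}\,|\lambda_{jab}+sr|,
\end{equation}
where $\ell_0$ is linear and the sum is finite, with $(a,b)\in R_j$ and $|s|\le1$.

\medskip
\noindent\emph{Step 5. The machine halts.}
On $E\times\R$ the forms in \eqref{expansion} become $p+a\cdot x+sr$, and distinct pairs $(a,s)$ give distinct hyperplanes. Since $h$ vanishes there, Lemma \ref{basic}(a) gives $\sum_{j,b}c_{jabs}=0$ for all $a,s$. In the same way $E'$ gives $\sum_{j,a}c_{jabs}=0$ for all $b,s$. So for every $s$,
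$$\sum_{j,a,b}c_{jabs}\big(\mathbf 1_\Gamma(a)-\mathbf 1_\Gamma(b)\big)=0.$$

Suppose that $\M$ does not halt, so that $a_*\in\Gamma$ and $a_0\notin\Gamma$. By \eqref{invariant}, the last identity reads $c_{0a_*a_0s}=0$. Thus only indices $j\ge1$ occur in \eqref{expansion}, and $h$ is linear on $\bigcap_{j\ge1}O_j$. It vanishes near $e_p$, so it vanishes on this whole cone. The cone contains the point $v$ with $y=2$, $r=1$ and all other coordinates zero. But $\omega(v)=0$ and $\omega_0(v)=2$, so $(v,0)\in V$ and $(v,1)\in P$. Hence $h(v)=g(v,1)>0$, a contradiction. So $\M$ halts, and the theorem follows.
\end{proof}

The set $V$ has measure zero, so Theorem \ref{region}, unlike Theorem \ref{main}(b), depends on exact equality of regions. We do not know whether it remains true for equality almost everywhere.

\end{document}
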